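# Kernelized Bandits without the Kernel: What Distributed Biased Feedback Reveals

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed biased feedback model of Li, Zhou, and Ji, an agent maximizes a function $f$ in the reproducing kernel Hilbert space of a kernel $k$. It hears only from users whose own reward functions are drawn from $\mathcal{GP}(f,k)$. Their algorithm takes $k$ as input and averages the users' bias away. We ask whether the bias can instead replace knowledge of $k$, and show that it can for every stationary kernel on a grid.

Our *certify-then-commit* (`CTC`) algorithm is given no kernel, smoothness class, or norm bound. With $n$ users it has regret $\tilde O(T/\sqrt n+\sqrt{\gamma_TT})$ and communication cost $\tilde O(\gamma_Tn)$, which are the guarantees previously obtained with a known kernel. The regret bound is optimal in terms of $T$, $n$, and the information gain $\gamma_T$. It is unattainable without the kernel if the users are unbiased.

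We also determine the price of not knowing the kernel in pure exploration. For kernels of rank $s$ on a fine grid and $n=\tilde\Omega(\varepsilon^{-2})$ users, finding an $\varepsilon$-optimal action takes $\tilde\Theta\big(s+s\min\{s,\sqrt n\}/(n\varepsilon^2)\big)$ rounds. The lower bound holds for fully adaptive agents.

## 1 Introduction

A kernelized bandit algorithm uses its kernel to predict the rewards of actions it has not played and to decide how far those predictions can be trusted [SKKS10]. In practice the kernel is a guess, and reward observations cannot fully correct it. Even between two Matérn kernels, no algorithm has optimal regret for both [LS23].

Li, Zhou, and Ji [LZJ23] introduced a model with another source of information. The reward $f$ is an average over a large population, and a sampled user $u$ reports noisy values of her own function $f_u\sim\mathcal{GP}(f,k)$. In their dynamic pricing example, a company posts a price and hears from some customers, none of whom is exactly typical. With $n=T^\alpha$ users, their `DPBE` algorithm has regret $\tilde O(T^{1-\alpha/2}+\sqrt{\gamma_TT})$. The first term is the cost of the bias.

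The kernel appears twice in this model. It describes the regularity of $f$, and it is the covariance of the users' deviations from $f$. The difference between two customers is therefore a sample from the very prior that the company would otherwise have to guess. This suggests a question:

> *Can the disagreement among users replace knowledge of the kernel?*

Users are observed only at played actions, so some assumption must link played actions to unplayed ones. We assume stationarity and nothing else. The spectral measure may have any decay, any number of peaks, and atoms at unknown frequencies. Our contributions are as follows.

- We design `CTC`, which matches the regret, number of users, and communication cost of `DPBE` up to logarithmic factors, simultaneously for all stationary kernels (Theorem 5.1). A second parameter schedule gives a regret bound that can be polynomially smaller (Theorem 5.2).

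- We show that the regret bound is optimal in terms of $(T,n,\gamma_T)$, even for agents that know the kernel (Proposition 5.3). We also show that the bias is what makes adaptation possible. With unbiased users, an agent that meets the bound on a rank-one kernel has linear regret on another kernel for which the bound is sublinear (Proposition 5.4).

- We determine, up to logarithmic factors, how many rounds it takes to identify a near-optimal action (Theorem 6.1). Against observation noise, $n$ users count as $n$ observations per round when the kernel is known, and as $\sqrt n$ when it is unknown and has rank at least $\sqrt n$.

## 2 Related Work

**Kernelized bandits with a known kernel.** The information gain $\gamma_T$ governs the standard upper and lower bounds [SKKS10, SBC17, VKP21, MS26]. The distributed algorithms of [LZJ23, PSZ24] also take the kernel as input.

**Unknown kernels.** The work of [BSK19] obtains sublinear regret with unknown length scales and norm. Lower bounds for adaptation to smoothness appear in [LC18, Had19, LS23], and Proposition 5.4 is a simple instance of their argument. Meta-learning methods estimate a kernel from offline tasks [WKK18, KRK22]. They share our view of related functions as evidence about the kernel. In our problem there are no offline data, and every action used to learn the kernel counts toward the regret.

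**Fourier sampling.** Signals with unknown shift-invariant structure are studied in [HJNO15], universal sampling designs in [AKM+19], and Toeplitz covariance estimation from few entries in [ELMM20]. We borrow windowing and iterative frequency search from sparse Fourier transforms [HIKP12, IK14], and correction of residuals on fresh samples from the golfing scheme [Gro11].

Two results are closest to Theorem 6.1. The work of [RMT21] recovers a common support from the empirical variances of many random vectors, and finds a square-root tradeoff for nonadaptive Gaussian measurements. The work of [DMVV26] shows that noisy uniform estimation of one $s$-sparse Walsh polynomial has a cost quadratic in $s$. We do not claim that quadratic law as new. Our point is that biased users break it once $s>\sqrt n$.

## 3 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$. For a function $g$ with values in a Hilbert space, $\|g\|_\infty=\max_x\|g(x)\|$. The quantities $d$, $\sigma$, and $B$ below are fixed, and $C$ denotes a constant that may depend on them. The notation $\tilde O$ also hides powers of $\log(|\mathcal D|nT)$, or of $\log(|\mathcal D|n/\varepsilon)$ in Section 6, with exponents depending only on $d$. Nothing hidden depends on the kernel.

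### 3.1 Problem Setting

The decision set is a grid $\mathcal D=[m]^d$, which may be viewed as a discretization of $[0,1]^d$.

**Assumption 1.** The kernel is real, positive semidefinite on $\mathcal D$, and stationary: $k(x,x')=\kappa(x-x')$ with $\kappa(0)\le1$. The global reward $f$ lies in its reproducing kernel Hilbert space $\mathcal H_k$, and $\|f\|_k\le B$.

**Assumption 2.** The local rewards $f_u\sim\mathcal{GP}(f,k)$ are independent across users.

**Assumption 3.** When $x_t$ is played, user $u$ observes $f_u(x_t)+\eta_{u,t}$. The noise variables are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$.

Apart from the grid and stationarity, these are the assumptions of [LZJ23]. The agent knows $\mathcal D$, $T$, and $\sigma$, but not $k$ or $B$. Its regret is
$$R(T)=\sum_{t=1}^T\Big(\max_x f(x)-f(x_t)\Big).$$
For comparison we also consider *unbiased users*, for whom Assumption 2 is replaced by $f_u=f$.

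### 3.2 Learning with Communication

The agent may recruit $n$ users in total. Our regret upper bounds use the phased protocol of [LZJ23]: each user observes one phase and reports once, at its end. The communication cost is the total number of scalars reported. Our lower bounds allow all $n$ users to report every observation immediately.

### 3.3 Information Gain and Width

The maximum information gain is
$$\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j}\big),$$
where actions may repeat. If this number is below $1$, we replace it by $1$. We also use the Kolmogorov width
$$\tau_s=\min_{V\subseteq\mathcal H_k,\ \dim V\le s}\ \max_{x\in\mathcal D}\ \operatorname{dist}\big(k(x,\cdot),V\big).$$
It is nonincreasing in $s$ and at most $1$. A kernel of rank $s$ has $\tau_s=0$ and $\gamma_T=O(s\log(2T))$.

## 4 Algorithm Design

### 4.1 New Challenges and Main Ideas

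**(i) How can a prediction be trusted without a kernel?** For any linear prediction rule, a classical identity [KHSS18] gives
$$\sup_{\|g\|_k\le1}\Big|g(x)-\sum_iw_ig(x_i)\Big|^2=\operatorname{Var}\Big(f_u(x)-\sum_iw_if_u(x_i)\Big).$$
So the worst-case error of a rule can be measured from how much its residual varies across users. This works only at played actions $x$, whereas we need a guarantee at all actions.

**(ii) How can a good rule be found?** A stationary kernel on a torus is diagonal in the Fourier basis, so a good rule amounts to a good set of frequencies. These frequencies are unknown, and the grid is not a torus.

**Our approach.** We cover the grid with windows under which every stationary kernel is nearly banded in the Fourier basis. In each window we repeatedly add the frequencies at which the users' residuals disagree most. Bandedness lets us turn a small average residual, which we can measure, into a small maximum residual.

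Variances estimated from $n$ users have relative error about $1/\sqrt n$. This lets each phase finish in $\tilde O(\gamma_T+T/\sqrt n)$ rounds, which the target regret bound can absorb.

### 4.2 Certify-then-Commit (`CTC`)

Each phase runs a subroutine, *disagreement-certified estimation* (`DCE`). Its inputs are a dimension guess $s$, an accuracy $\Delta\le1$, and integers $p$ and $L$. With $C_0$ a large absolute integer, set
$$A=(4L+1)^d,\quad K=2As,\quad N=C_0AKL^2,\quad \xi=4\sqrt{L/p},\quad r=\lceil\xi\sigma^2/\Delta^2\rceil. \tag{1}$$

For a center $c\in\mathcal D$, let $q_i=2\min\{c_i-1,m-c_i\}+1$. Define a box and a window on it by
$$Q_c=\{x:|x_i-c_i|<q_i/2\text{ for all }i\}\subseteq\mathcal D,\qquad \psi_c(x)=\prod_{i=1}^d\cos^{2L}\frac{\pi(x_i-c_i)}{q_i}.$$
The window is zero outside its box. Lemma B.1 gives a set $\mathcal C$ of $O((\sqrt L\log 2m)^d)$ centers such that each $x$ has a center $c(x)\in\mathcal C$ with $\psi_{c(x)}(x)\ge2^{-d}$. The characters of a box are $\chi_\omega(x)=\exp(2\pi\mathrm i\sum_i\omega_ix_i/q_i)$, for $\omega\in\prod_i\mathbb Z_{q_i}$.

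**1) Action selection.** For each $c\in\mathcal C$, draw independent uniform points $x_{j,i}\in Q_c$, for $j\in[2L+1]$ and $i\in[N]$. Play each point for a batch of $r$ rounds.

**2) Distributed feedback collection.** Recruit groups $U_0,\dots,U_{L+1}$, each consisting of $p$ pairs of new users. Every user reports her average reward in each batch.

Fix a box and drop the index $c$. Let $Y_u(j,i)$ be the report of $u$ for $x_{j,i}$, multiplied by $\psi(x_{j,i})$. The *disagreement* of a group $U$ on a linear form $\ell(Y)=\sum_{j,i} w_{j,i}Y(j,i)$ is
$$\operatorname{Dis}_U(\ell)=\frac1{2p}\sum_{(u,u')\in U}|\ell(Y_u-Y_{u'})|^2-\frac{\sigma^2}r\sum_{j,i}|w_{j,i}|^2\psi(x_{j,i})^2 .$$

**3) Reconstruction and certification.** In each box, we build frequency sets $S_j$ and linear maps $R_j$ from arrays to functions on $Q$. Start with $S_0=\emptyset$ and $R_0=0$. For $j=1,\dots,2L$, let
$$b_{j,\omega}(Y)=\frac1N\sum_{i=1}^N\big(Y(j,i)-R_{j-1}Y(x_{j,i})\big)\overline{\chi_\omega(x_{j,i})},\qquad R_jY=R_{j-1}Y+\sum_{\omega\in S_{j-1}}b_{j,\omega}(Y)\chi_\omega. \tag{2}$$
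For $j\le L$, form $S_j$ by adding the $2K$ frequencies outside $S_{j-1}$ with the largest scores $\operatorname{Dis}_{U_j}(b_{j,\omega})$. If fewer remain, add them all. For $j>L$, keep $S_j=S_L$.

The last sample tests the final rule. Put
$$\ell_i(Y)=Y(2L+1,i)-R_{2L}Y(x_{2L+1,i}),\qquad M=\frac1N\sum_{i=1}^N\operatorname{Dis}_{U_{L+1}}(\ell_i).$$
`DCE` *accepts* if $M\le300A\Delta^2$ in every box. It then returns
$$\hat f(x)=\operatorname{Re}\big(R_{2L}\bar Y(x)\big)/\psi(x),$$
computed in the box centered at $c(x)$, where $\bar Y$ is the average array of the users in $U_0$.

> **Algorithm 1: Certify-then-Commit**
>
> **Input:** $\mathcal D$, $T$, $n$, $\sigma$, and a nondecreasing schedule $\Delta_0,\Delta_1,\ldots\in(0,1]$.
>
> 1. Set $L=\lceil20+d+2\log_2(|\mathcal D|T/\Delta_0)\rceil$ and $p=\lfloor n/((2L+4)(1+\log_2T))\rfloor$. If $p<64L$, play arbitrarily throughout.
> 2. In phases $l=0,1,\dots$, run `DCE` with $s_l=2^l$ and $\Delta_l$, until it accepts or the horizon ends.
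> 3. After acceptance, play a maximizer of $\hat f$ in all remaining rounds.

## 5 Main Results

We begin with the regret and communication cost. The next two theorems are proved in Appendix C.

**Theorem 5.1 (Regret and communication cost).** *Let $\Delta_l=\min\{1,\sigma\sqrt{2s_l/T}\}$. Under Assumptions 1–3, `CTC` uses at most $n$ users, has expected communication cost $\tilde O(\gamma_Tn)$, and satisfies*
$$\mathbb E[R(T)]=\tilde O\big(T/\sqrt n+\sqrt{\gamma_TT}\big). \tag{3}$$

For $n=T^\alpha$ these are the guarantees of `DPBE`. Giving up the communication bound allows a smaller regret.

**Theorem 5.2 (Regret in terms of widths).** *Let $\Delta_l=\min\{1,\ s_l/T+(s_l/(T\sqrt n))^{1/3}\}$. Under Assumptions 1–3, `CTC` satisfies*
$$\mathbb E[R(T)]=\tilde O\Big(\frac T{\sqrt n}+\min_{s\ge1}\Big\{T\tau_s+s+\Big(\frac{sT^2}{\sqrt n}\Big)^{1/3}\Big\}\Big). \tag{4}$$

**Remark (Other decision sets).** Both theorems hold for translation-invariant kernels on any finite abelian group, such as the Boolean cube. There the Fourier coefficients of the feature map are orthogonal. The same proof applies with a single box, $\psi=1$, and $A=1$, and the logarithmic exponents become absolute constants.

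The next two propositions take $B=1$ and are proved in Appendix D.

**Proposition 5.3 (Optimality).** *Let $m\ge2T$ and $1+\log(1+T/\sigma^2)\le\gamma\le T$. Every agent, even one given $k$, has expected regret $\Omega(T/\sqrt n+\sqrt{\gamma T})$ on some instance that satisfies Assumptions 1–3 and has $\gamma_T\le\gamma$.*

**Proposition 5.4 (Bias is necessary).** *Let $s\le m/2$, and suppose that the users are unbiased. For any $n$ and $\sigma$, an agent that is not given $k$ has expected regret either greater than $s/8$ for a stationary kernel of rank one, or at least $T/8$ for a stationary kernel of rank at most $2s$.*

To compare with Theorem 5.1, take $n=T^\alpha$ with $\alpha\in(0,1]$, $m=2T$, and $s=\lceil T^{1-\alpha/3}\rceil$. The bound (3) is $\tilde O(T^{1-\alpha/2})$ for the first kernel and $\tilde O(T^{1-\alpha/6})$ for the second. With unbiased users, one of these must fail by a polynomial factor.

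**Remark (Stationarity cannot be dropped).** Let $k(x,x')=\mathbf 1\{x=x'=a\}$ and $f=\mathbf 1_{\{a\}}$, with $a$ unknown. This kernel has rank one, yet nothing is learned until $a$ is played. The worst-case regret is linear when $|\mathcal D|\ge2T$.

## 6 The Price of Not Knowing the Kernel

Proposition 5.4 leaves open whether disagreement reveals anything beyond the complexity of the kernel. To answer this, we give the agent the complexity for free.

Let $t_{\rm bias}(s,n,\varepsilon)$ be the least number of rounds after which an agent with $n$ users can output an $\varepsilon$-optimal action with probability at least $2/3$. It must do so for every stationary kernel of rank at most $s$ and every $\|f\|_k\le1$. The agent knows $s$ but not $k$. Define $t_{\rm unb}$ in the same way for unbiased users.

**Theorem 6.1 (Identification).** *There is a constant $C$ with the following property. If $\varepsilon\le1/4$ and $n\ge C\varepsilon^{-2}\log^2(|\mathcal D|/\varepsilon)$, then*
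$$t_{\rm bias}=\tilde O\Big(s+\frac{s\min\{s,\sqrt n\}}{n\varepsilon^2}\Big),\qquad t_{\rm unb}=\tilde O\Big(s+\frac{s^2}{n\varepsilon^2}\Big).$$
*If also $s\ge C$ and $\log m\ge C\log^2s$, both expressions are lower bounds up to a constant factor.*

The proof is in Appendix E. Some condition on $n$ is needed for biased users, since $\Omega(\varepsilon^{-2})$ of them are required even at rank one.

**Remark (Known kernel).** With a known kernel the answer is $\tilde\Theta(s)$. Least squares on a near-optimal design of size $\tilde O(s)$ [LSW20] has standard deviation $O(1/\sqrt n)$ at every action. The $\Omega(s)$ bound in Appendix E uses a fixed kernel.

**Remark (Proof idea).** The hard reward is a sum of random cosines whose phases align at a hidden action $a$. We randomize the phases one at a time. The low-degree part of the likelihood ratio does not change unless $a$ satisfies a short additive relation with the played actions. The high-degree part is small however those actions are chosen.

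## 7 Comparison with the State of the Art

Table 1 summarizes the results. Its last column takes $n=\tilde\Theta(\varepsilon^{-2})$.

| Kernel | Users | Is the regret bound (3) attained? | Rounds to identify, rank $s$ |
|---|---|---|---|
| Known | Biased | Yes [LZJ23] | $\tilde\Theta(s)$ |
| Unknown, stationary | Unbiased | No | $\tilde\Theta(s^2)$ |
| Unknown, stationary | Biased | **Yes** | $\tilde\Theta(s\min\{s,1/\varepsilon\})$ |

*Table 1: The value of knowing the kernel and the value of bias.*

The bound (4) is never worse than (3). To see this, take $s=\lceil3\gamma_T\rceil$, apply Lemma A.3, and note that
$$(sT^2/\sqrt n)^{1/3}=(\sqrt{sT})^{2/3}(T/\sqrt n)^{1/3}.$$

It can be strictly better. For a fixed Matérn-$\nu$ kernel on $[0,1]^d$ with $\nu>1/2$, Lemma A.3 and [VKP21] give $\tau_s=\tilde O(s^{-\nu/d})$. With $\nu=d$ and $n=T$, (4) is $\tilde O(T^{5/8})$, whereas the bound for `DPBE` is $\tilde O(T^{2/3})$.

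In particular, the standard $\Omega(T^{2/3})$ lower bound [SBC17] does not transfer to this model, although a remark in [LZJ23] states that it does. That lower bound assumes one observation per round.

`DPBE` retains some advantages. It handles arbitrary finite decision sets, has private variants, and has much smaller logarithmic factors. `CTC` runs in time polynomial in $|\mathcal D|$, $n$, and $T$, but we make no claim about its practical performance.

## 8 Conclusion

Biased users provide samples from the kernel along with estimates of the reward. For stationary kernels, these samples suffice to recover the known-kernel regret bound, which is impossible with unbiased users. For identification, not knowing the kernel multiplies the noise term by $\min\{s,\sqrt n\}$, up to logarithmic factors.

**Future work.** Our regret bound is optimal over the class of kernels with a given information gain. We do not know the optimal cumulative regret for finer classes, such as those with a given sequence of widths. It is also open whether the lower bound of Theorem 6.1 holds on grids of polynomial size.

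## Appendix A: Useful Results

**Lemma A.1 (Bernstein's inequality [Pin94]).** *Let $X_1,\dots,X_N$ be i.i.d. in a Hilbert space, with $\|X_i\|\le H$ and $\mathbb E\|X_i\|^2\le V$. With probability at least $1-2e^{-L}$,*
$$\Big\|\frac1N\sum_iX_i-\mathbb EX_1\Big\|\le C\Big(\sqrt{VL/N}+HL/N\Big),$$
*where $C$ is absolute.*

**Lemma A.2 (Consequence of [LM00, Lemma 1]).** *Let $X_1,\dots,X_p$ be i.i.d. centered Gaussian vectors with $\mathbb E\|X_i\|^2=V$, and let $p\ge L$. With probability at least $1-2e^{-L}$,*
$$\Big|\frac1p\sum_i\|X_i\|^2-V\Big|\le4V\sqrt{L/p}.$$

**Lemma A.3 (Width and information gain).** *If $3\gamma_T\le s\le T$, then $\tau_s^2\le2\sigma^2s/T$.*

*Proof.* Choose $x_1,\dots,x_s$ greedily, so that each $k(x_i,\cdot)$ has distance at least $\tau_s$ from the span of its predecessors. Their Gram matrix $G$ has $\det G\ge\tau_s^{2s}$. Repeat each point $h=\lfloor T/s\rfloor\ge T/(2s)$ times. Minkowski's determinant inequality gives
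$$\gamma_T\ge\tfrac12\log\det(I+hG/\sigma^2)\ge\tfrac s2\log(1+h\tau_s^2/\sigma^2).$$
Since $2\gamma_T/s\le2/3<\log2$, we get $h\tau_s^2\le\sigma^2$. ∎

## Appendix B: Auxiliary Results for the Regret Analysis

### B.1 Windows

**Lemma B.1 (Covering).** *There is a set $\mathcal C$ of $O((\sqrt L\log2m)^d)$ centers with $\max_{c\in\mathcal C}\psi_c(x)\ge2^{-d}$ for all $x\in\mathcal D$.*

*Proof.* By taking products and reflecting, it suffices to treat $d=1$ and $x\le(m+1)/2$. Let $\eta=1/(5\sqrt L)$, and use all centers $\lceil(1+\eta)^j\rceil\le(m+1)/2$ with $j\ge0$.

Each $x$ has a center with $c\le x\le(1+\eta)c$. Since $q=2c-1\ge c$, we have $|x-c|\le\eta q$. Hence $\psi_c(x)\ge(1-\pi^2\eta^2)^L\ge1/2$. ∎

Fix a box $Q$ with window $\psi$. For a function $g$ from $Q$ to a complex Hilbert space, write
$$\hat g(\omega)=\frac1{|Q|}\sum_{x\in Q}g(x)\overline{\chi_\omega(x)},\qquad \Pi_Sg=\sum_{\omega\in S}\hat g(\omega)\chi_\omega .$$
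Let $\Phi(x)=\psi(x)k(x,\cdot)$, viewed in the complexification of $\mathcal H_k$. Put
$$\lambda_\omega=\|\hat\Phi(\omega)\|^2,\qquad \Lambda(S)=\sum_{\omega\notin S}\lambda_\omega.$$
Parseval's identity gives $\Lambda(\emptyset)\le1$.

**Lemma B.2 (Near-orthogonality).** *Suppose that $2^{d-L}|Q|^2\le\Delta^2$, and let $\zeta=\Delta^2/|Q|$.*

*(a) For all complex coefficients $z_\omega$,*
$$\Big\|\sum_\omega z_\omega\hat\Phi(\omega)\Big\|^2\le\sum_\omega|z_\omega|^2(A\lambda_\omega+\zeta).$$

*(b) For every $S$, $\ \|\Phi-\Pi_S\Phi\|_\infty^2\le A\Lambda(S)+\Delta^2$.*

*(c) If $\tau_s\le\Delta$, there is a set $S^*$ with $|S^*|\le K$ and $\Lambda(S^*)\le3\Delta^2$.*

*Proof.* (a) Translate the center to $0$, and let $\psi_i$ be the one-dimensional factors of $\psi$, extended by zero. By stationarity,
$$\langle\hat\Phi(\omega),\hat\Phi(\omega')\rangle=\frac1{|Q|}\sum_{h\in Q-Q}\kappa(h)\overline{\chi_\omega(h)}\prod_{i=1}^dI_i(h_i),$$
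where
$$I_i(h)=\frac1{q_i}\sum_{|y|<q_i/2}\psi_i(y+h)\psi_i(y)\,e^{2\pi\mathrm i(\omega_i'-\omega_i)y/q_i}.$$
Always $|I_i|\le1$. We claim that $|I_i(h)|\le2^{-L}$ when the cyclic distance between $\omega_i$ and $\omega'_i$ exceeds $2L$. Write $q=q_i$, and note that $\cos^{2L}(\pi y/q)\le2^{-L}$ for $q/4\le|y|\le3q/4$.

- Suppose $|h|\ge q/2$. Then $|y|$ or $|y+h|$ is at least $q/4$, so each summand has modulus at most $2^{-L}$.

- Suppose $|h|<q/2$. Replace $\psi_i(y+h)$ by the periodic function $\cos^{2L}(\pi(y+h)/q)$. The product of the two windows becomes a trigonometric polynomial of degree at most $2L$, so the sum vanishes. Only terms with $|y+h|>q/2$ have changed. For such a term, either $|y|\ge q/4$ or $|y+h|<3q/4$, so the change is at most $2^{-L}$.

This proves the claim. Since $|\kappa|\le1$ and $|Q-Q|\le2^d|Q|$, the inner product has modulus at most $2^{d-L}$ unless $\omega$ and $\omega'$ are within cyclic distance $2L$ in every coordinate.

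Now expand the squared norm in (a). The distant pairs contribute at most $2^{d-L}|Q|\sum|z_\omega|^2\le\zeta\sum|z_\omega|^2$. Each $\omega$ has at most $A$ nearby frequencies, and a nearby ordered pair contributes at most $(|z_\omega|^2\lambda_\omega+|z_{\omega'}|^2\lambda_{\omega'})/2$. This proves (a).

(b) Apply (a) with $z_\omega=\chi_\omega(x)\mathbf 1\{\omega\notin S\}$.

(c) Let $u_\omega=\hat\Phi(\omega)/\sqrt{\lambda_\omega+\zeta}$. By (a), the map $z\mapsto\sum z_\omega u_\omega$ has squared norm at most $A$, and so does its adjoint.

Let $\mathsf P$ project onto the complexification of a subspace attaining $\tau_s$. Summing the adjoint bound over an orthonormal basis of this subspace gives $\sum_\omega\|\mathsf Pu_\omega\|^2\le As$. Thus $S^*=\{\omega:\|\mathsf Pu_\omega\|^2>1/2\}$ has at most $2As=K$ elements.

For $\omega\notin S^*$,
$$\lambda_\omega\le\tfrac12(\lambda_\omega+\zeta)+\|(I-\mathsf P)\hat\Phi(\omega)\|^2.$$
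Rearranging, summing, and using Parseval's identity gives $\Lambda(S^*)\le\zeta|Q|+2\tau_s^2\le3\Delta^2$. ∎

### B.2 Random Sampling

Let $x_1,\dots,x_N$ be independent and uniform on $Q$. Put
$$\tilde g(\omega)=\frac1N\sum_ig(x_i)\overline{\chi_\omega(x_i)},\qquad \Gamma_S(x,y)=\sum_{\omega\in S}\chi_\omega(x)\overline{\chi_\omega(y)},\qquad \vartheta=\frac1{2000AK}.$$

**Lemma B.3.** *Fix a Hilbert-space-valued $g$ and a set $S$ with $|S|\le2KL$. If $C_0$ is large enough, then $1/N\le\vartheta$, and each of the following fails with probability at most $2|Q|e^{-L}$:*

*(a) $\max_\omega\|\tilde g(\omega)-\hat g(\omega)\|^2\le\vartheta\|g\|_\infty^2$;*

*(b) $\big\|\sum_{\omega\in S}(\tilde g(\omega)-\hat g(\omega))\chi_\omega\big\|_\infty\le\|g\|_\infty/8$;*

*(c) $\max_x\sum_i|\Gamma_S(x,x_i)|^2\le N^2$;*

*(d) $|Q|^{-1}\sum_x\|g(x)\|^2\le\frac2N\sum_i\|g(x_i)\|^2+\vartheta\|g\|_\infty^2$.*

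*Proof.* Normalize $\|g\|_\infty=1$. We have $|\Gamma_S|\le|S|$ and $\mathbb E|\Gamma_S(x,x_i)|^2=|S|$. By (1), $|S|L/N\le2/C_0$ and $L/N\le1/(C_0AK)$. We apply Lemma A.1 four times, with a union bound over $\omega$ or $x$ where needed.

For (a), take $X_i=g(x_i)\overline{\chi_\omega(x_i)}$, with $H=V=1$.

For (b), take $X_i=\Gamma_S(x,x_i)g(x_i)$, with $H=V=|S|$.

For (c), take $X_i=|\Gamma_S(x,x_i)|^2$, with $H=|S|^2$ and $V=|S|^3$. The empirical mean is then at most $2|S|\le N$.

For (d), take $X_i=\|g(x_i)\|^2$, with $H=1$ and $V=\mathbb EX_i$. The deviation is at most $\mathbb EX_i/2+C'L/N$ for an absolute constant $C'$. ∎

## Appendix C: Proofs of Theorems 5.1 and 5.2

Both theorems rest on the following guarantee for one phase. Its second part makes no assumption on $\tau_s$.

**Theorem C.1 (Certified estimation).** *Let $\Delta,\beta\in(0,1]$, $L\ge20+d+2\log_2(|\mathcal D|/(\beta\Delta))$, and $p\ge64L$. Then `DCE` plays at most $sL^{O(d)}$ batches of $r$ rounds each. With probability at least $1-\beta$, both of the following hold.*

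*(i) If $\tau_s\le\Delta$, it accepts.*

*(ii) If it accepts, then $\|\hat f-f\|_\infty\le C\big(A\Delta+\sqrt{L/p}\big)$.*

*Proof.* The number of batches is $|\mathcal C|(2L+1)N\le sL^{O(d)}$. The choice of $L$ implies the hypothesis of Lemma B.2, and also $4^{-L}\le\Delta^2$. Fix a box.

**1) The good event.** The maps in (2) are linear, so they also act on vector-valued arrays. We apply them to two arrays. The first is $\Phi(x_{j,i})$, which we again denote by $\Phi$. The second is $Z(j,i)=\psi(x_{j,i})\mathbf e_{j,i}$, where the $\mathbf e_{j,i}$ are orthonormal.

Given the sample points, a fixed linear form $\ell(Y_u)$ is Gaussian, with
$$\mathbb E\,\ell(Y_u)=\langle\ell(\Phi),f\rangle,\qquad \mathbb E|\ell(Y_u)-\mathbb E\ell(Y_u)|^2=\|\ell(\Phi)\|^2+\frac{\sigma^2}r\|\ell(Z)\|^2. \tag{5}$$
We have $\xi\le1/2$ and $\xi\sigma^2/r\le\Delta^2$. So Lemma A.2 gives, with probability at least $1-2e^{-L}$,
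$$\big|\operatorname{Dis}_U(\ell)-\|\ell(\Phi)\|^2\big|\le\tfrac12\|\ell(\Phi)\|^2+\Delta^2\|\ell(Z)\|^2. \tag{6}$$
Stacking several forms into one Gaussian vector gives the same inequality for their average.

The forms evaluated by group $U_j$ depend only on the sample points and on groups $U_1,\dots,U_{j-1}$. Hence (6) applies to them conditionally.

Let $g_j=\Phi-R_j\Phi$. The objects $S_{j-1}$, $g_{j-1}$, and $R_{j-1}Z$ depend only on points and reports with first index below $j$. They are independent of $x_{j,1},\dots,x_{j,N}$, so Lemma B.3 applies to them conditionally.

We assume from now on that all these events hold, together with the Gaussian tail bound in step 5. Over all boxes, the failure probability is at most $100L|\mathcal D|^2e^{-L}\le\beta$.

**2) Residuals.** Write $P_j=\|g_j\|_\infty$, $W_j=\|R_jZ\|_\infty$, and $\Lambda_j=\Lambda(S_j)$. Let $S=S_{j-1}$. Every function in the range of $R_{j-1}$ has its frequencies in $S$. Therefore (2) gives
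$$g_j=(\Phi-\Pi_S\Phi)-\sum_{\omega\in S}\big(\tilde g_{j-1}(\omega)-\hat g_{j-1}(\omega)\big)\chi_\omega .$$
By Lemmas B.2(b) and B.3(b),
$$P_j^2\le2A\Lambda_{j-1}+2\Delta^2+P_{j-1}^2/32. \tag{7}$$
Since $P_0\le1$ and $\Lambda_j\le1$, induction gives $P_j^2\le5A$. Iterating (7) over the $L$ steps that use $S_L$, we find that $P:=P_{2L}$ satisfies
$$P^2\le3A\Lambda_L+8A\Delta^2. \tag{8}$$

Similarly, with $g=R_{j-1}Z$,
$$R_jZ=-\sum_{\omega\in S}(\tilde g(\omega)-\hat g(\omega))\chi_\omega+\frac1N\sum_i\Gamma_S(\cdot,x_{j,i})Z(j,i).$$
At each $x$ the two terms are orthogonal. Lemma B.3(b,c) gives $W_j^2\le W_{j-1}^2/64+1$. Hence $W_j^2\le2$ for all $j$.

**3) Frequency selection.** In this step only, assume $\tau_s\le\Delta$, and take $S^*$ from Lemma B.2(c).

Let $j\le L$ and $\omega\notin S_{j-1}$. Then $\hat g_{j-1}(\omega)=\hat\Phi(\omega)$, and the Fourier coefficient of $R_{j-1}Z$ at $\omega$ is zero. By Lemma B.3(a),
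$$\|b_{j,\omega}(\Phi)-\hat\Phi(\omega)\|^2\le\vartheta P_{j-1}^2,\qquad \|b_{j,\omega}(Z)\|^2\le1/N+\vartheta W_{j-1}^2\le3\vartheta .$$
Put $\rho=\vartheta(P_{j-1}^2+\Delta^2)$. Substituting into (6) gives
$$\lambda_\omega/4-3\rho\le\operatorname{Dis}_{U_j}(b_{j,\omega})\le3\lambda_\omega+3\rho .$$

If step $j$ adds all remaining frequencies, then $\Lambda_j=0$. Otherwise, at least $K$ of the added frequencies lie outside $S^*$. One of these has $\lambda_\omega\le3\Delta^2/K$, so its score is at most $9\Delta^2/K+3\rho$.

No frequency in $S^*\setminus S_j$ has a larger score. Each of them therefore has $\lambda_\omega\le36\Delta^2/K+24\rho$. In both cases,
$$\Lambda_j\le39\Delta^2+24K\rho\le40\Delta^2+\frac{P_{j-1}^2}{64A}. \tag{9}$$

Let $\Psi_j=P_j^2+8A\Lambda_j$. By (7) and (9), $\Psi_j\le\Psi_{j-1}/4+322A\Delta^2$. Since $\Psi_0\le9A$, we obtain $\Psi_L\le440A\Delta^2$. Thus $\Lambda_L\le55\Delta^2$, and (8) gives
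$$P^2\le173A\Delta^2. \tag{10}$$

**4) The test.** Let $E=\frac1N\sum_i\|g_{2L}(x_{2L+1,i})\|^2$. We have $\ell_i(\Phi)=g_{2L}(x_{2L+1,i})$ and $\|\ell_i(Z)\|^2\le1+W_{2L}^2\le3$. The averaged form of (6) gives
$$|M-E|\le E/2+3\Delta^2.$$
If $\tau_s\le\Delta$, then $E\le P^2$ and (10) imply $M\le300A\Delta^2$. This proves (i).

Now suppose only that the test accepts. Then $E\le606A\Delta^2$. The Fourier coefficients of $g_{2L}$ outside $S_L$ are those of $\Phi$. Parseval's identity and Lemma B.3(d) therefore give $\Lambda_L\le2E+\vartheta P^2$. Substituting into (8) and using $3A\vartheta\le1/2$, we obtain
$$P^2\le12AE+16A\Delta^2\le(90A\Delta)^2. \tag{11}$$

**5) The estimate.** Given the sample points, the reports of $U_0$ are independent of $R_{2L}$. By (5), $R_{2L}\bar Y(x)-\psi(x)f(x)$ is conditionally Gaussian. Its mean has modulus at most $BP$, and its variance is at most $((1+P)^2+2\sigma^2/r)/(2p)$.

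Also $\sigma^2L/(rp)\le\Delta^2$. A Gaussian tail bound shows that, except with probability $2e^{-L}$ for each $x$, the real part has modulus at most
$$BP+(1+P)\sqrt{L/p}+2\Delta.$$
Divide by $\psi(x)\ge2^{-d}$ and apply (11). This proves (ii). ∎

**Proof of Theorem 5.1.** If $p<64L$, then $n=\tilde O(1)$ and the claim follows from $R(T)\le2BT$. Assume $p\ge64L$.

A complete phase $l$ lasts at least $2s_l$ rounds, so at most $1+\log_2T$ phases begin. Each uses $(2L+4)p$ users, so at most $n$ are used in total.

Apply Theorem C.1 to each phase with $\beta=1/T$. The failure events contribute $\tilde O(1)$ to the expected regret and $\tilde O(n)$ to the expected communication cost.

Let $l^*$ be the first $l$ with $\tau_{s_l}\le\Delta_l$. Outside the failure events, no phase after $l^*$ begins. Moreover, any action to which the algorithm commits is $\tilde O(\Delta_{l^*}+1/\sqrt n)$-optimal. Hence, for either schedule,
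$$\mathbb E[R(T)]=\tilde O\Big(\frac T{\sqrt n}+T\Delta_{l^*}+\sum_{l\le l^*,\ s_l\le T}s_l\Big(1+\frac1{\Delta_l^2\sqrt n}\Big)\Big). \tag{12}$$

If $6\gamma_T>T$, both claimed bounds are trivial. Otherwise Lemma A.3 gives $s_{l^*}\le6\gamma_T$. Then $T\Delta_{l^*}=O(\sqrt{\gamma_TT})$, and each summand in (12) is $O(\gamma_T+T/\sqrt n)$. This proves (3).

Outside the failure events, each user sends $\tilde O(s_{l^*})=\tilde O(\gamma_T)$ scalars. This gives the communication bound. ∎

**Proof of Theorem 5.2.** For this schedule, each summand in (12) is $O(T\Delta_l)$. It remains to bound $T\Delta_{l^*}$. Fix $s\ge1$.

If $s\ge s_{l^*}/2$, then $T\Delta_{l^*}\le2\big(s+(sT^2/\sqrt n)^{1/3}\big)$.

Otherwise $l^*\ge1$, and $\tau_s\ge\tau_{s_{l^*-1}}>\Delta_{l^*-1}\ge\Delta_{l^*}/2$. Thus $T\Delta_{l^*}\le2T\tau_s$. ∎

## Appendix D: Proofs of Propositions 5.3 and 5.4

Instances in dimension one embed in $[m]^d$ as functions of the first coordinate. We therefore take $d=1$ in all lower bounds. Let $k_0(x,x')=(-1)^{x-x'}$.

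**Proof of Proposition 5.3.** First take $k_0$, for which $\gamma_T\le\gamma$, and let $f(x)=\pm(-1)^x/\sqrt n$ with a uniform sign. Each user is described by one $\mathcal N(\pm n^{-1/2},1)$ coefficient. Even given all $n$ coefficients, any guess of the sign is wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)$. So the expected regret is $\Omega(T/\sqrt n)$.

Next take $k(x,x')=\Delta^2\mathbf 1\{x=x'\}$, with $\Delta^2=\min\{1,2\sigma^2\gamma/T\}$. The inequality $\log\det(I+G)\le\operatorname{tr}G$ gives $\gamma_T\le\gamma$. Let $f=\Delta\mathbf 1_{\{a\}}$, with $a$ uniform.

Until $a$ is played, the observations have the same law as under $f=0$. So $a$ is played with probability at most $T/m\le1/2$. The expected regret is at least $T\Delta/2=\Omega(\sqrt{\gamma T})$. ∎

**Proof of Proposition 5.4.** Let $f_0(x)=(-1)^x/8$, with kernel $k_0$. Each odd action costs $1/4$. If the expected regret is at most $s/8$, the expected number of odd plays is at most $s/2$. Hence some odd residue $a$ modulo $2s$ is played with probability at most $1/2$.

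Now take
$$k(x,x')=\tfrac12k_0(x,x')+\tfrac12\mathbf 1\{x\equiv x'\bmod 2s\},\qquad f(x)=f_0(x)+\tfrac12\mathbf 1\{x\equiv a\bmod2s\}.$$
This kernel has rank at most $2s$, and $\|f\|_k^2\le2/64+2/4\le1$.

With unbiased users, the two instances generate the same observations until the class of $a$ is played. Under $f$, every action outside that class costs at least $1/4$. The expected regret is therefore at least $T/8$. ∎

## Appendix E: Proof of Theorem 6.1

### E.1 Upper Bounds

Take $\Delta=\varepsilon/(C_1A)$ and $L=\lceil C_2\log(|\mathcal D|/\varepsilon)\rceil$, choosing first $C_1$ and then $C_2$ large. Since $\log A=O(\log L)$, the condition on $L$ in Theorem C.1 holds with $\beta=1/3$.

Run `DCE` once with $p=\lfloor n/(2L+4)\rfloor$. Since $\tau_s=0$, with probability at least $2/3$ it accepts and $\|\hat f-f\|_\infty\le\varepsilon/2$. Therefore
$$t_{\rm bias}=\tilde O\big(s+s/(\varepsilon^2\sqrt n)\big).$$

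It remains to prove the bound $\tilde O(s+s^2/(n\varepsilon^2))$ for unbiased users, and for biased users when $s\le\sqrt n$. We use a standard compressed sensing result [FR13, Theorems 6.12 and 12.32].

> Draw $CKL^4$ independent uniform points from a box $Q$, where $L\ge\log(2|Q|)$. With probability at least $1-e^{-L}$, the following holds for every $F:Q\to\mathbb C$. Given the sampled values with root-mean-square error at most $\eta$, Fourier $\ell_1$ minimization under that error constraint returns $F^\sharp$ with
> $$\|F^\sharp-F\|_\infty\le\|\hat F^\sharp-\hat F\|_1\le C\Big(\min_{|S|\le K}\sum_{\omega\notin S}|\hat F(\omega)|+\sqrt K\,\eta\Big).$$

Let $\bar f$ be the average of the $n$ local functions. For unbiased users, $\bar f=f$. For biased users, $\mathbb E\|\bar f-f\|_k^2\le s/n\le1$. In both cases, with probability at least $0.8$, we have $\|\bar f\|_k\le5$ and $\|\bar f-f\|_\infty\le\varepsilon/4$.

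In each box take $F=\psi\bar f$, so that $\hat F(\omega)=\langle\hat\Phi(\omega),\bar f\rangle$. Lemma B.2(a,c), with suitable unimodular $z_\omega$ outside $S^*$, gives
$$\sum_{\omega\notin S^*}|\hat F(\omega)|\le10\sqrt A\,\Delta.$$

Play each sampled point $\lceil K\sigma^2/(n\Delta^2)\rceil$ times, and average over rounds and users. Except with probability $2e^{-L}$, the root-mean-square error is at most $\eta=2\Delta/\sqrt K$. Take a union bound over the boxes and divide by the windows. This estimates $\bar f$ within $\varepsilon/4$ everywhere, using $\tilde O(s+s^2/(n\varepsilon^2))$ rounds.

### E.2 Lower Bounds

For the term $s$, take $k(x,x')=\mathbf 1\{x\equiv x'\bmod s\}$, and let $f$ be the indicator of a uniformly random residue class. Until that class is played, the observations are distributed as under $f=0$. An agent with $t$ rounds therefore succeeds with probability at most $(t+1)/s$, for either kind of user.

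For the second term, the notation below is local to this subsection. Let $h=\lfloor s/2\rfloor$ and $\Delta=4\varepsilon$. Suppose that the agent plays $t\ge1$ rounds, where
$$t\le\frac{\sigma^2h^2}{8n\Delta^2}\qquad\text{and, for biased users, also}\qquad t\le\frac{\sigma^2h}{8\sqrt n\,\Delta^2}. \tag{13}$$
We show that it succeeds with probability below $2/3$ on a random instance. We may assume that the agent is deterministic.

**1) The instance.** Let $J=\lceil\log_2h\rceil+6$. Choose a prime $q$ between $16J(2t+3)^J$ and twice this number. Since $n\Delta^2\ge1$, (13) gives $t=O(s^2)$. Hence $\log q=O(\log^2s)$, and so $q\le m$.

Write $\mathrm e_q(z)=\exp(2\pi\mathrm iz/q)$. Draw $a,\omega_1,\dots,\omega_h$ independently and uniformly from $\mathbb Z_q$, and set
$$k(x,x')=\frac{\Delta^2}h\sum_{j=1}^h\operatorname{Re}\mathrm e_q(\omega_j(x-x')),\qquad f=k(\cdot,a)/\Delta .$$
This kernel is stationary and has rank at most $s$. Also $\|f\|_k=1$ and $f(a)=\Delta$.

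For $x\not\equiv a$, Hoeffding's inequality gives $\mathbb P(f(x)>\Delta/2)\le e^{-h/8}$. So, except with probability $qe^{-h/8}$, every $\varepsilon$-optimal action is congruent to $a$.

The users can be represented as
$$f_u(x)=\operatorname{Re}\sum_{j=1}^h\theta_{u,j}\,\mathrm e_q(\omega_jx-\phi_j),\qquad \phi_j=\omega_ja,\qquad \theta_{u,j}=\frac\Delta h+\frac\Delta{\sqrt h}\,g_{u,j}.$$
Here the real and imaginary parts of all the $g_{u,j}$ are independent standard normals. For unbiased users, set $g_{u,j}=0$.

We also reveal the imaginary part of the sum at each played action, with independent $\mathcal N(0,\sigma^2)$ noise. This can only help the agent.

**2) Hybrids.** Let $x_1,\dots,x_t$ be the played actions and $x_{t+1}$ the output. Let $\mathcal E$ be the event that no relation
$$z_0a\equiv\sum_{i=1}^{t+1}z_ix_i\pmod q,\qquad 1\le|z_0|\le J,\quad\sum_{i\ge1}|z_i|\le J,$$
holds with integer coefficients. On $\mathcal E$, the output is not congruent to $a$.

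Let $\mathbb P_j$ be the law obtained by replacing $\phi_1,\dots,\phi_j$ with independent uniform elements of $\mathbb Z_q$. Thus $\mathbb P_0$ is the true law. Under $\mathbb P_h$, the observations are independent of $a$. For fixed actions, at most $J(2t+3)^J$ values of $a$ satisfy a relation. Hence $\mathbb P_h(\mathcal E^c)\le1/16$.

We will prove that
$$|\mathbb P_{j-1}(\mathcal E)-\mathbb P_j(\mathcal E)|\le4\cdot2^{-J}\qquad\text{for every }j\in[h]. \tag{14}$$

**3) The likelihood ratio of one component.** Condition on $a$ and on all frequencies, phases, and amplitudes with index other than $j$. These have the same law in both hybrids. Subtract the corresponding components from the observations, divide by $\sigma$, and drop the index $j$. What remains is
$$y_{u,i}=\sigma^{-1}\theta_u\,\mathrm e_q(\omega x_i-\phi)+w_{u,i},$$
where the $w_{u,i}$ have independent standard normal real and imaginary parts. Each $x_i$ is a function of earlier entries of $y$, and $\mathcal E$ is determined by $y$.

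Let $\mathbb Q$ be the law under which $y$ is pure noise. Identify $\mathbb C^n$ with $\mathbb R^{2n}$, and put
$$\Theta=\big(\sqrt t\,\theta_u/\sigma\big)_{u\le n},\qquad G_{\omega,\phi}=\Big(t^{-1/2}\sum_{i=1}^ty_{u,i}\,\mathrm e_q(\phi-\omega x_i)\Big)_{u\le n}.$$
Multiply the Gaussian densities round by round, and then average over $\Theta$. This shows that, given $(\omega,\phi)$, the density of $y$ relative to $\mathbb Q$ is $F(G_{\omega,\phi})$, where
$$F(v)=\mathbb E_\Theta\exp\big(\langle\Theta,v\rangle-\|\Theta\|^2/2\big).$$

Under $\mathbb Q$, the sum defining $G_{\omega,\phi}$ rotates each new noise vector by a phase determined by the past. The rotated vectors are still independent standard Gaussians. Thus, for every fixed $(\omega,\phi)$,
$$G_{\omega,\phi}\sim\mathcal N(0,I_{2n})\quad\text{under }\mathbb Q, \tag{15}$$
however adaptively the actions are chosen.

**4) High degrees.** Decompose $F=\sum_{b\ge0}F_b$ by Hermite degree in $L^2(\mathcal N(0,I_{2n}))$, and let $\Theta'$ be an independent copy of $\Theta$. The Hermite generating function gives the standard identity $\|F_b\|_2^2=\mathbb E\langle\Theta,\Theta'\rangle^b/b!$ (see [KWB19]). Therefore
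$$\|F-F_{\le J}\|_2^2\le4^{-J}\,\mathbb E\exp\big(4\langle\Theta,\Theta'\rangle\big).$$

Here $\Theta\sim\mathcal N(\mu,\rho I_{2n})$, with $\|\mu\|^2=nt\Delta^2/(h\sigma)^2$. For biased users $\rho=t\Delta^2/(h\sigma^2)$, and for unbiased users $\rho=0$. By (13), $\|\mu\|^2\le1/8$ and $\rho\le1/(8\sqrt n)$.

Write $4\langle\Theta,\Theta'\rangle=\|\Theta+\Theta'\|^2-\|\Theta-\Theta'\|^2$, where the two terms are independent. The Gaussian integrals give
$$\mathbb E\exp\big(4\langle\Theta,\Theta'\rangle\big)=(1-16\rho^2)^{-n}\exp\frac{4\|\mu\|^2}{1-4\rho}\le\frac{4e}3<4 .$$
By (15) and the Cauchy–Schwarz inequality, replacing $F$ with $F_{\le J}$ changes $\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal E}F(G_{\omega,\phi})]$ by at most $2\cdot2^{-J}$, for every $(\omega,\phi)$.

**5) Low degrees.** Fix $y\in\mathcal E$, which also fixes the actions. The quantity $F_{\le J}(G_{\omega,\phi})$ is a polynomial of degree at most $J$ in the coordinates of $G_{\omega,\phi}$ and their conjugates. As a function of $(\omega,\phi)$, it is therefore a linear combination of the terms
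$$\mathrm e_q\Big(z_0\phi-\omega\sum_{i=1}^tz_ix_i\Big),\qquad|z_0|\le J,\quad\sum_{i\ge1}|z_i|\le J.$$

A term with $z_0=0$ has the same average in both hybrids. A term with $z_0\ne0$ averages to zero when $\phi$ is independent and uniform, because $J<q$. It also averages to zero when $\phi=\omega a$, because $z_0a-\sum_iz_ix_i\not\equiv0$ on $\mathcal E$.

The low-degree contributions to the two probabilities in (14) are therefore equal. Together with step 4, this proves (14).

**6) Conclusion.** Summing (14) over $j$ gives $\mathbb P_0(\mathcal E^c)\le1/16+4h2^{-J}\le1/8$. The agent's success probability is at most $1/8+qe^{-h/8}$. Since $\log q=O(\log^2s)$, this is below $2/3$ for $s\ge C$.

Hence a successful agent must violate (13). This gives
$$t_{\rm bias}=\Omega\Big(\frac{s\min\{s,\sqrt n\}}{n\varepsilon^2}\Big),\qquad t_{\rm unb}=\Omega\Big(\frac{s^2}{n\varepsilon^2}\Big).$$
Together with the $\Omega(s)$ bound, this completes the proof. ∎
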